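# Pooled Constraints as Data: Inferring Several Distributions at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaeger showed that a strictly positive distribution on $n$ states can be inferred from independent random linear constraints whose generating mechanism is unknown, but invariant under rescaling and renaming of the states. We extend this robustness theorem to an unlabeled pool of constraints about an unknown number $K$ of distributions, each with its own unknown invariant mechanism. One equivariant selection rule recovers $K$ and all the distributions, almost surely and at rate $N^{-1/2}$ in the sample size, if $n\ge 2K$ and each mechanism produces with positive probability a constraint involving at least $2K-1$ states. For $K\ge2$ neither bound can be lowered. If each mechanism produces with positive probability a constraint involving all states, the same rule recovers almost every configuration of $K<(n-2)!$ distributions, for almost all mixing proportions. No rule does so for $K\ge n!$.

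## 1 Introduction

In the measure selection problem we are given linear constraints on an unknown probability distribution and have to produce a best guess for it. Jaeger [2001] proposed to treat the constraints as a random sample. His main result, Theorem 4.2, concerns a maximum likelihood rule $\mathit{sel}_{ml}$. For $n\ge3$ states, this rule converges almost surely to the true distribution whenever the mechanism generating the constraints satisfies two invariance conditions and produces every proper sign pattern with positive probability. Nothing else about the mechanism has to be known.

That theorem explains all disagreement among the constraints as noise around one distribution. But constraints may also disagree because they describe different things.

**Example 1.1** A database of expert statements on the frequencies of six diagnoses has been merged from several hospitals, and the origin of the statements has been lost. The hospitals serve an unknown number of different populations, and their experts differ in precision and in the kind of statement they make. We would like to obtain the distribution for each population. A single compromise may fit none of them.

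**Example 1.2** We hear many upper and lower bounds on the odds of one candidate against another. Half of the bounds mention the value $1:1$ and half the value $4:1$. Perhaps they are exact reports from two towns. Perhaps they come from one town with odds $2:1$, whose reporters always err by a factor of two. Further reports of this kind will never settle the question.

The second example suggests that noise and real disagreement cannot be told apart without a model for the noise. We show that the ambiguity is due to the small number of states. Under Jaeger's two invariance conditions, a single rule recovers any $K\le n/2$ distributions, provided each source sometimes produces a constraint with at least $2K-1$ nonzero coefficients (Theorem 4.2). Both conditions are sharp (Theorem 5.1). If each source sometimes produces a constraint without zero coefficients, then outside a null set of distributions and proportions the rule recovers any $K<(n-2)!$ distributions (Theorem 4.3). This bound is optimal up to a factor of order $n^2$ (Theorem 5.2). In Example 1.1, under these assumptions, three populations can always be separated, and 23 can almost always be separated. The mechanisms need have neither densities nor moments.

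For $K=1$ we obtain Jaeger's conclusion for our rule, with a rate, for all $n\ge2$, and without the condition on sign patterns. That case is close to classical M-estimation [Huber, 1967], and the substance of our results is in $K\ge2$. Here a new rule is unavoidable, since $\mathit{sel}_{ml}$ always selects a set that is convex in logarithmic coordinates.

The equivariance approach to measure selection is developed further in [Jaeger, 2003]. The closest statistical work is on mixtures of shifted copies of one unknown symmetric law on the line, which corresponds to $n=2$ with a common mechanism. Bordes et al. [2006] and Hunter et al. [2007] prove identifiability outside exceptional cases for two, and for up to three, components respectively. Butucea and Vandekerkhove [2014] obtain a root-$N$ estimator by Fourier methods. Components of different unknown shapes have been identified by assuming independent coordinates within each component [Hall and Zhou, 2003; Allman et al., 2009], or $2K-1$ independent draws from the same component [Vandermeulen and Scott, 2019]. We assume neither a common shape nor any independence among the coefficients of a constraint, and we know of no earlier recovery result in this setting.

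## 2 Pooled Constraint Samples

We first recall the framework of [Jaeger, 2001]. Let $n\ge2$, let $\Delta^n$ be the set of distributions on $[n]=\{1,\dots,n\}$, and let $\boldsymbol u$ be the uniform distribution. A unit vector $\boldsymbol s\in\mathbb R^n$ represents the constraint $\sum_a s_ap_a\le0$. It is *proper* if it has coefficients of both signs. The constraints with a given sign vector form a *sector*. As in that paper, all constraints are proper and all distributions lie in $\mathit{int}\,\Delta^n$. The *support* of $\boldsymbol s$ is $A(\boldsymbol s)=\{a\mid s_a\ne0\}$, and its *size* is $|A(\boldsymbol s)|\ge2$.

For $\boldsymbol r\in(0,\infty)^n$, let $g_{\boldsymbol r}(\boldsymbol s)$ be the constraint proportional to $(r_as_a)_a$, and let $\bar g_{\boldsymbol r}(\boldsymbol p)$ be the distribution proportional to $(p_a/r_a)_a$. A *selection rule* maps samples of constraints to subsets of $\mathit{int}\,\Delta^n$. It is *$G$-equivariant* if applying $g_{\boldsymbol r}$ to the sample transforms the selected set by $\bar g_{\boldsymbol r}$.

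**Definition 2.1** A *mechanism* is a family $(F_{\boldsymbol p})_{\boldsymbol p\in \mathit{int}\,\Delta^n}$ of distributions on proper constraints such that $g_{\boldsymbol r}(F_{\boldsymbol p})=F_{\bar g_{\boldsymbol r}(\boldsymbol p)}$ for all $\boldsymbol r,\boldsymbol p$, and $F_{\boldsymbol u}$ is invariant under permutations of the states.

**Definition 2.2** A *pooled model with $K$ sources* consists of distinct distributions $\boldsymbol p^1,\dots,\boldsymbol p^K$, mechanisms $F^1,\dots,F^K$, and positive weights $w_1,\dots,w_K$ with sum 1. It generates independent constraints $\boldsymbol s_1,\boldsymbol s_2,\dots$ with law $\sum_j w_jF^j_{\boldsymbol p^j}$.

We work in logarithmic coordinates. For $A\subseteq[n]$, let $V_A\subseteq\mathbb R^n$ consist of the vectors that vanish outside $A$ and have coordinate sum 0. Let $P_A$ be the orthogonal projection onto $V_A$, and put $V=V_{[n]}$. Define

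$$\theta(\boldsymbol p):=P_{[n]}(\log p_a)_a,\qquad x(\boldsymbol s):=P_{A(\boldsymbol s)}(-\log|s_a|)_{a\in A(\boldsymbol s)}.$$

The map $\theta$ is a diffeomorphism from $\mathit{int}\,\Delta^n$ to $V$. We write $\theta_j=\theta(\boldsymbol p^j)$ and $\Theta=\{\theta_1,\dots,\theta_K\}$.

Of a constraint we retain only the pair $(A(\boldsymbol s),x(\boldsymbol s))$, which lies in

$$\mathcal X:=\{(A,x)\mid A\subseteq[n],\ |A|\ge2,\ x\in V_A\}.$$

A permutation $\pi$ acts on $\mathcal X$ by $(A,x)\mapsto(\pi A,\pi x)$, and a vector $t\in V$ by the translation $(A,x)\mapsto(A,x+P_At)$. The transformations $g_{\boldsymbol r}$ and $\bar g_{\boldsymbol r}$ both become translation by $-P_{[n]}\log\boldsymbol r$.

Call a finite nonnegative measure $\nu$ on $\mathcal X$ *symmetric* if it is permutation invariant, and write $\nu\oplus t$ for its translate by $t$. In a pooled model, the law of an observation is

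$$Q=\sum_{j=1}^K\nu_j\oplus\theta_j, \tag{1}$$

where $\nu_j$ is symmetric with mass $w_j$. For each size $m$, a representation of the form (1) has the *mixing measure*

$$\mu_m:=\sum_j\nu_j(|A|=m)\,\delta_{\theta_j}.$$

For a finite signed measure $M$ on $\mathcal X$ and $\omega\in V_A$, put $\widehat M(A,\omega):=\int e^{\mathrm i\langle\omega,x\rangle}M(\{A\}\times dx)$. By symmetry of the $\nu_j$,

$$\widehat Q(\pi A,\pi\omega)=\sum_j\widehat\nu_j(A,\omega)\,e^{\mathrm i\langle\pi\omega,\theta_j\rangle}\qquad\text{for all }\pi. \tag{2}$$

The unknown coefficients $\widehat\nu_j(A,\omega)$ do not depend on $\pi$. This is what allows us to eliminate the mechanisms.

## 3 Harmonic Moments

We show that $Q$ determines the integrals of certain polynomials against $\mu_m$, and then ask when these integrals determine $\mu_m$. Polynomials have complex coefficients, $\langle\cdot,\cdot\rangle$ is bilinear, $V_{\mathbb C}$ is the complexification of $V$, and $\mathbf 1$ is the all-ones vector. We use the standard fact that the permutations of any nonzero vector in $V_{\mathbb C}$ span $V_{\mathbb C}$.

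**Definition 3.1** For $B\subseteq[n]$ let $\sigma_k(y)=\sum_{a\in B}y_a^k$. The space $\mathcal H(B)$ of *harmonic polynomials* consists of the polynomials $h$ in the variables indexed by $B$ with $\sigma_k(\partial)h=0$ for $1\le k\le|B|$. For $2\le m\le n$ put

$$\kappa_m:=\min(m+1,n),\qquad \mathcal H_m:=\sum_{|B|=\kappa_m}\mathcal H(B).$$

It is classical that $\dim\mathcal H(B)=|B|!$ [Steinberg, 1964]. The space $\mathcal H(B)$ is graded, and invariant under translations and under permutations of $B$. Its elements satisfy $h(t)=h(P_Bt)$. It is the annihilator of the ideal $(\sigma_1,\dots,\sigma_{|B|})$ under the pairing $(q,h)\mapsto q(\partial)h(0)$, which is symmetric and nondegenerate in each degree.

We also use the least term construction of de Boor and Ron [1990]. For an entire function $f\ne0$, let $f_\downarrow$ be the nonzero homogeneous term of lowest degree in its Taylor series at 0. For a finite-dimensional space $E$ of entire functions, let $E_\downarrow$ be the span of these terms. Filtering $E$ by the order of vanishing at 0 shows that $\dim E_\downarrow=\dim E$.

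**Definition 3.2** A *first order functional* on a finite set $T\subset V_{\mathbb C}$ is a map

$$\Lambda(h)=\sum_{t\in T}\bigl(c_t\,h(t)+\partial_{v_t}h(t)\bigr)\qquad(c_t\in\mathbb C,\ v_t\in V_{\mathbb C}).$$

Its *length* is $|T|+|\{t\mid v_t\ne0\}|$. It is *nonzero* if some $c_t$ or $v_t$ is nonzero.

Call $\omega\in V_{[m]}$ *regular* if its first $m$ coordinates are distinct and nonzero. Almost every $\omega\in V_{[m]}$ is regular. Let $E_\omega$ be the span of the functions $t\mapsto e^{\mathrm i\langle\pi\omega,t\rangle}$, where $\pi$ ranges over all permutations of $[n]$.

**Lemma 3.3** Let $\omega\in V_{[m]}$ be regular and let $\tau_l\downarrow0$. Let $\Lambda_l$ be first order functionals on a fixed set $T$ whose coefficients converge to those of $\Lambda$. If $\Lambda_l$ vanishes on $E_{\tau_l\omega}$ for each $l$, then $\Lambda$ vanishes on $\mathcal H_m$.

*Proof.* Let $|B|=\kappa_m$. Some permutation $\omega'$ of $\omega$ is supported in $B$. Its coordinates on $B$ are distinct, since at most one of them is zero. The functions $e^{\langle\pi\omega',t\rangle}$, with $\pi$ permuting $B$, therefore span a space $E$ of dimension $|B|!$.

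Every $f\in E$ satisfies $\sigma_k(\partial)f=\sigma_k(\omega')f$. Comparing terms of degree $\deg f_\downarrow-k$ gives $\sigma_k(\partial)f_\downarrow=0$. Hence $E_\downarrow\subseteq\mathcal H(B)$, and equality holds by dimension.

If $f_\downarrow$ has degree $D$, then $t\mapsto(\mathrm i\tau_l)^{-D}f(\mathrm i\tau_lt)$ lies in $E_{\tau_l\omega}$. These functions converge to $f_\downarrow$ together with their derivatives. Thus $\Lambda(f_\downarrow)=0$. ∎

**Corollary 3.4** If $\mu_m$ and $\mu_m'$ are the mixing measures of two finite representations (1) of the same $Q$, then $\int h\,d\mu_m=\int h\,d\mu_m'$ for all $h\in\mathcal H_m$.

*Proof.* Subtract the two versions of (2) at $([m],\tau_l\omega)$, with $\omega$ regular. This gives a functional that vanishes on $E_{\tau_l\omega}$. Since $\widehat\nu_j([m],\tau_l\omega)\to\nu_j(|A|=m)/\binom nm$, Lemma 3.3 applies. ∎

No moments of $Q$ were used here. To pass from harmonic moments to atoms we need a geometric lemma. Its proof adapts the argument that a hyperplane is tangent to a smooth nondegenerate complete intersection in at most finitely many points (see [Fulton and Lazarsfeld, 1981]).

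**Lemma 3.5** Let $D,r\ge1$ and $D+r\le b$. Let

$$Z:=\{z\in\mathbb C^b\mid\sigma_1(z)=\dots=\sigma_D(z)=0\}.$$

If $\lambda:\mathbb C^b\to\mathbb C^r$ is linear and surjective with $\lambda(\mathbf 1)=0$, then no nonzero polynomial vanishes on $\lambda(Z)$.

*Proof.* Every nonzero $z\in Z$ has more than $D$ distinct nonzero coordinate values. Indeed, suppose these values are $y_1,\dots,y_l$, with multiplicities $m_1,\dots,m_l$ and $l\le D$. Then the equations $\sum_im_iy_i^k=0$ for $1\le k\le l$ contradict the invertibility of the Vandermonde matrix.

Consequently the coordinatewise powers $z^0=\mathbf 1,z^1,\dots,z^{D-1}$ are linearly independent. Up to constant factors they are the gradients of the equations of $Z$. So $Z\setminus\{0\}$ is a manifold, and the gradient at $z$ of any polynomial vanishing on $Z$ lies in their span.

Every irreducible component of $Z$ has dimension at least $b-D\ge r$. In particular $Z\ne\{0\}$. Being permutation invariant, $Z$ spans the hyperplane $\sigma_1=0$, and so $\lambda(Z)$ spans $\mathbb C^r$.

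Suppose the lemma fails. Since $\lambda(Z)$ is a cone, we can choose a nonzero homogeneous polynomial $q$ of least degree that vanishes on it. Its degree is at least 2. By minimality some partial derivative of $q$ does not vanish on $\lambda(Z)$. Hence there is $z_*\in Z$ with

$$\xi:=\nabla(q\circ\lambda)(z_*)\ne0 .$$

The gradient of $q\circ\lambda$ equals $\xi$ on the whole fibre $Z\cap\lambda^{-1}(\lambda z_*)$. It vanishes at 0, so the fibre does not contain 0. As $\lambda(Z)$ lies in a variety of dimension $r-1$, the fibre dimension theorem shows that the fibre contains a closed irreducible variety $Y$ of positive dimension.

On $Y$ we have

$$\xi=\sum_{k=0}^{D-1}a_k(z)\,z^k,$$

where the $a_k$ are holomorphic by Cramer's rule. The vectors $z^0,\dots,z^{D-1}$ are uniformly independent on the compact set $\{z\in Z\mid\|z\|=1\}$. Rescaling gives $|a_k(z)|\le C\|z\|^{-k}$ on $Y$.

The variety $Y$ is connected and unbounded. For $k\ge1$ the function $a_k$ tends to zero at infinity, so it vanishes by the maximum principle. Thus $\xi$ is a multiple of $\mathbf 1$. But $\lambda(\mathbf 1)=0$ implies $\langle\xi,\mathbf 1\rangle=0$. Hence $\xi=0$, a contradiction. ∎

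**Theorem 3.6** No nonzero first order functional of length at most $\kappa_m$ vanishes on $\mathcal H_m$.

*Proof.* Suppose $\Lambda$ is such a functional, and choose $t_0\in T$ with $(c_{t_0},v_{t_0})\ne0$. Consider the vectors $t-t_0$ for $t\in T\setminus\{t_0\}$, together with $v_{t_0}$ if it is nonzero. There are at most $\kappa_m-1$ of them, and each has a coordinate that differs from its first coordinate. So there is a set $B$ of size $b=\kappa_m$ such that $P_B$ maps none of them to zero.

For $y\in\mathbb C^B$ put

$$f(y):=\sum_{t\in T}\bigl(c_t+\langle P_Bv_t,y\rangle\bigr)e^{\langle P_Bt,y\rangle}.$$

The exponent $P_Bt_0$ occurs only once, with a nonzero coefficient, so $f\ne0$. Also $\partial_{\mathbf 1}f=0$. The functions $e^{\langle P_Bt,y\rangle}$ and $\langle P_Bv_t,y\rangle e^{\langle P_Bt,y\rangle}$ span a space $E$ that contains all derivatives of $f$. Its dimension is at most the length of $\Lambda$, and so at most $b$.

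For $h\in\mathcal H(B)$ we have $h(\partial)f(0)=\Lambda(h)=0$. Let $g=f_\downarrow$ have degree $D$. Then $g$ pairs to zero with all harmonic polynomials of degree $D$, and therefore lies in the ideal $(\sigma_1,\dots,\sigma_b)$. In particular $D\ge1$.

Let $\lambda_1,\dots,\lambda_r$ be a basis of the span of the derivatives of $g$ of order $D-1$. These are linear forms that vanish at $\mathbf 1$, and $r\ge1$. If they all vanish at a vector $v$, then $\partial_vg=0$. Hence $g=q\circ\lambda$ for a nonzero polynomial $q$, where $\lambda=(\lambda_1,\dots,\lambda_r)$.

Every nonzero derivative $\partial^\alpha g$ equals $(\partial^\alpha f)_\downarrow$ and so lies in $E_\downarrow$. These derivatives contribute $r$ dimensions in degree 1, and at least one dimension in each of the other $D$ degrees between 0 and $D$. Thus

$$D+r\le\dim E_\downarrow\le b .$$

Being of degree $D$, the polynomial $g$ lies in $(\sigma_1,\dots,\sigma_D)$ and vanishes on $Z$. This contradicts Lemma 3.5. ∎

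For points in general position much more is true. We use the following result of Massarenti and Mella [2024]. Write $\mathrm{Sec}_k(X)$ for the closure of the union of the spans of $k$ points of a projective variety $X$.

> Let $X\subset\mathbb P^L$ be an irreducible complex variety of dimension $d$ that lies in no hyperplane and has a generically finite Gauss map. Suppose that $(K+1)d+K\le L$ and $\dim \mathrm{Sec}_{K+1}(X)=(K+1)d+K$. Then a general point of $\mathrm{Sec}_K(X)$ lies in the span of exactly one set of $K$ points of $X$.

We verify the dimension condition by a symmetry argument. Symmetry is used for the same purpose by Blomenhofer and Casarotti [2023], who treat varieties in irreducible representations.

**Theorem 3.7** Let $1\le K<(n-2)!$. For Lebesgue almost all $(w,t_1,\dots,t_K)\in \mathit{int}\,\Delta^K\times V^K$:

(a) $\sum_jw_j\delta_{t_j}$ is determined by its integrals on $\mathcal H_n$ among the nonnegative measures with at most $K$ atoms;

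(b) no nonzero first order functional on $\{t_1,\dots,t_K\}$ vanishes on $\mathcal H_n$.

*Proof.* The hypothesis forces $n\ge4$. Regard $H=\mathcal H_n$ as an $n!$-dimensional space of functions on $V_{\mathbb C}$. For a finite set $T$, let $H_T$ consist of the $h\in H$ whose value and differential vanish on $T$. Each point imposes $n$ linear conditions. We claim that for every $k\le(n-2)!$ some set of $k$ points imposes $kn$ independent conditions.

We use induction, starting from the empty set. Let $T$ be such a set with $k<(n-2)!$ points. It suffices to find a point $x$ at which the map $h\mapsto(h(x),dh(x))$ from $H_T$ to $\mathbb C^n$ is onto. Suppose there is none. On a small open set where this map has maximal rank, there is then a nowhere zero holomorphic pair $(c(x),v(x))$ with

$$c(x)h(x)+\partial_{v(x)}h(x)=0\qquad\text{for all }h\in H_T. \tag{3}$$

Since $H_T\ne0$, there is a point $x_0$ with $v(x_0)\ne0$. Choose permutations $\pi_1,\dots,\pi_{n-1}$ such that the vectors $\pi_iv(x_0)$ form a basis of $V_{\mathbb C}$. Put $\phi_i(x)=x_0+\pi_i(x-x_0)$ and $T'=\bigcup_i\phi_i(T)$. Then

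$$\dim H_{T'}\ge n!-n(n-1)k\ge2 .$$

If $h\in H_{T'}$, then $h\circ\phi_i\in H_T$ for every $i$. Applying (3) to these functions gives $n-1$ differential equations for $h$. Their directions $\pi_iv(\phi_i^{-1}x)$ are independent near $x_0$. Hence $dh=h\,\alpha$ near $x_0$, for a one-form $\alpha$ that does not depend on $h$. The quotient of any two nonzero elements of $H_{T'}$ is therefore constant. This contradicts $\dim H_{T'}\ge2$ and proves the claim.

Independence of the conditions is a Zariski open property of the points, so (b) follows.

For (a), let $X\subset\mathbb P(H^*)$ be the closure of the set of evaluation functionals at points of $V_{\mathbb C}$. Since $H$ contains the affine functions on $V_{\mathbb C}$, evaluation embeds $V_{\mathbb C}$ as an open subset of $X$. So $X$ is irreducible of dimension $n-1$, and it lies in no hyperplane. By Theorem 3.6 for length 3, the tangent space at one point of $V_{\mathbb C}$ contains no other such point. The Gauss map is thus injective on $V_{\mathbb C}$. By the claim and Terracini's lemma,

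$$\dim\mathrm{Sec}_{K+1}(X)=(K+1)n-1\le n!-1 .$$

The quoted theorem applies. A general point of $\mathrm{Sec}_K(X)$ therefore determines its $K$ points, and also their coefficients up to a common factor, since the points are independent. It does not lie in the smaller variety $\mathrm{Sec}_{K-1}(X)$. The common factor is fixed by the integral of $1\in H$.

Finally, the complex parameters $(w,t_1,\dots,t_K)$ with $\sum_jw_j=1$ map dominantly to $\mathrm{Sec}_K(X)$. So the exceptions to (a) lie in a proper algebraic subset, whose real points form a null set. ∎

## 4 Robust Recovery

Our rule looks for the smallest number of sources that explains the sample, and then for their best positions. To measure the fit we use the kernel norm (see [Gretton et al., 2012])

$$\|M\|^2:=\sum_A\int_{V_A}|\widehat M(A,\omega)|^2\,\gamma_A(d\omega),$$

where $\gamma_A$ is the standard Gaussian distribution on $V_A$. This norm is translation invariant, and point masses have norm 1. Moving a point mass by a vector $v$ changes it by at most $\|v\|$ in norm.

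For $t=(t_1,\dots,t_k)\in V^k$, let $\mathcal M(t)$ be the set of probability measures $\sum_j\nu_j\oplus t_j$ with symmetric $\nu_j$. For a probability measure $R$ on $\mathcal X$ put

$$\rho(t;R):=\inf_{M\in\mathcal M(t)}\|M-R\| .$$

This function is continuous in $t$ and 1-Lipschitz in $R$.

**Definition 4.1** Let $Q_N$ be the empirical distribution on $\mathcal X$ of $\boldsymbol s_1,\dots,\boldsymbol s_N$. Let $k\ge1$ be least with $\inf_{t\in V^k}\rho(t;Q_N)<N^{-1/4}$. If $k$ exists and the minimizers of $\rho(\cdot\,;Q_N)$ on $V^k$ form a nonempty compact set, let $t$ be the lexicographically least minimizer and put

$$\mathit{sel}_{pool}(\boldsymbol s_1,\dots,\boldsymbol s_N):=\{\theta^{-1}(t_1),\dots,\theta^{-1}(t_k)\}.$$

Otherwise select the empty set.

The rule uses no knowledge of $K$, the weights or the mechanisms. It is $G$-equivariant, because the norm and the lexicographic order are translation invariant.

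Let $d_H$ denote Hausdorff distance in the coordinates $\theta$. We say that $\mathit{sel}_{pool}$ *recovers* a pooled model if there are constants $C,N_0$, depending on the model, with the following property. For $N\ge N_0$ and $0\le y<N^{1/4}-1$, with probability at least $1-e^{-y^2/2}$, the selected set has exactly $K$ elements and

$$d_H\bigl(\mathit{sel}_{pool}(\boldsymbol s_1,\dots,\boldsymbol s_N),\{\boldsymbol p^1,\dots,\boldsymbol p^K\}\bigr)\le\frac{C(1+y)}{\sqrt N}. \tag{4}$$

Taking $y=2\sqrt{\log N}$ and applying the Borel–Cantelli lemma, we see that recovery implies

$$\lim_{N\to\infty}\mathit{sel}_{pool}(\boldsymbol s_1,\dots,\boldsymbol s_N)=\{\boldsymbol p^1,\dots,\boldsymbol p^K\}\qquad\text{almost surely.} \tag{5}$$

**Theorem 4.2** The rule $\mathit{sel}_{pool}$ recovers every pooled model with $K\le n/2$ sources in which each source produces constraints of size at least $2K-1$ with positive probability.

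**Theorem 4.3** For each $K<(n-2)!$ there is a Lebesgue null set $\mathcal N\subset \mathit{int}\,\Delta^K\times(\mathit{int}\,\Delta^n)^K$, not depending on the mechanisms, with the following property. Consider a pooled model with $K$ sources, each of which produces constraints of size $n$ with positive probability. Let $w'_j$ be the conditional probability of source $j$ given size $n$. If $(w',\boldsymbol p^1,\dots,\boldsymbol p^K)\notin\mathcal N$, then $\mathit{sel}_{pool}$ recovers the model.

The size conditions in both theorems hold whenever each mechanism gives positive probability to all proper sectors, as Jaeger assumes. For $K=1$ the conditions of Theorem 4.2 are vacuous.

Both theorems follow from one stability lemma. Call a size $m$ *revealing* for a pooled model if

(i) $\mu_m$ is determined by its integrals on $\mathcal H_m$ among the nonnegative measures with at most $K$ atoms, and

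(ii) no nonzero first order functional on $\Theta$ vanishes on $\mathcal H_m$.

**Lemma 4.4** Suppose that each source produces constraints of some revealing size with positive probability. Then there is $c>0$ such that for all $k\le K$ and $t\in V^k$,

$$\rho(t;Q)\ge c\,\min\bigl(1,d_H(\{t_1,\dots,t_k\},\Theta)\bigr).$$

*Proof.* By repeating entries we may assume $k=K$. If the lemma fails, there are $t^l\in V^K$ and $M_l=\sum_j\nu_j^l\oplus t_j^l\in\mathcal M(t^l)$ with

$$\varepsilon_l:=\min\bigl(1,d_H(\{t_1^l,\dots,t_K^l\},\Theta)\bigr)>0,\qquad \|M_l-Q\|/\varepsilon_l\to0. \tag{6}$$

We pass to subsequences without further mention. In particular, we may assume that $(\widehat M_l-\widehat Q)(A,\omega)/\varepsilon_l\to0$ for every $A$ and almost every $\omega\in V_A$. By Fourier inversion and dominated convergence, integrals of Schwartz functions against $M_l$ converge to those against $Q$. All these measures have mass 1. So $M_l\to Q$ weakly, and the sequence is tight. We may also assume that each $t_j^l$ either converges or tends to infinity.

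*Step 1: a component whose centre tends to infinity loses its mass.* Let $\|t_j^l\|\to\infty$ and fix $m$. There is a set $A$ of size $m$ such that $a_l:=P_At_j^l$ tends to infinity. The permutations of $A$ average $a_l$ to zero, so one of them satisfies $\|a_l-\pi a_l\|\ge\|a_l\|$.

On $\{A\}\times V_A$ the measure $\nu_j^l\oplus t_j^l$ is invariant under $x\mapsto\pi x+a_l-\pi a_l$. Once $\|a_l\|>2L$, this map sends the ball $\|x\|\le L$ into its complement. Hence

$$\nu_j^l(|A|=m)\le2\binom nm M_l(\|x\|>L)$$

for large $l$. By tightness the right side is uniformly small when $L$ is large. Since $m$ was arbitrary, the mass of $\nu_j^l$ tends to 0.

*Step 2: the centres converge to $\Theta$.* If $t_j^l\to t_j^*$, then $(\nu_j^l)_l$ is tight, because $\nu_j^l\oplus t_j^l\le M_l$. So it converges weakly to a symmetric measure $\nu_j^*$. By Step 1, $Q=\sum\nu_j^*\oplus t_j^*$, where the sum is over the convergent centres.

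By Corollary 3.4 and (i), this representation has the mixing measure $\mu_m$ for every revealing $m$. Thus each of the $K$ distinct points $\theta_j$ is among the limits. After renumbering we have, for all $j$ and all revealing $m$,

$$t_j^l\to\theta_j,\qquad \nu_j^*(|A|=m)=\nu_j(|A|=m).$$

For large $l$ it follows that $\varepsilon_l=\max_j\|t_j^l-\theta_j\|$.

*Step 3: first order terms.* We may assume $(t_j^l-\theta_j)/\varepsilon_l\to v_j$, with $v_{j_0}\ne0$ for some $j_0$. Let $m$ be a revealing size that source $j_0$ produces with positive probability. Put $A=[m]$ and $e_\pi(t)=e^{\mathrm i\langle\pi\omega,t\rangle}$. By (2) and (6), for almost every $\omega\in V_A$ and all $\pi$,

$$\sum_j\frac{\widehat\nu_j^{\,l}(A,\omega)-\widehat\nu_j(A,\omega)}{\varepsilon_l}\,e_\pi(\theta_j)+\sum_j\widehat\nu_j^{\,*}(A,\omega)\,\partial_{v_j}e_\pi(\theta_j)\longrightarrow0 .$$

As a vector indexed by $\pi$, the first sum lies in the span of the $K$ vectors $(e_\pi(\theta_j))_\pi$. This span is closed. So there are numbers $c_j(\omega)$ such that

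$$\Lambda_\omega(h):=\sum_j\bigl(c_j(\omega)h(\theta_j)+\widehat\nu_j^{\,*}(A,\omega)\,\partial_{v_j}h(\theta_j)\bigr)$$

vanishes on $E_\omega$. Since $\widehat\nu_{j_0}^{\,*}(A,0)>0$, this functional is nonzero for small $\omega$.

By Fubini's theorem in polar coordinates, there are a regular $\omega$ and $\tau_l\downarrow0$ such that all $\Lambda_{\tau_l\omega}$ are defined. Normalize their coefficient vectors to norm 1 and take a limit. By Lemma 3.3 the limit is a nonzero first order functional on $\Theta$ that vanishes on $\mathcal H_m$. This contradicts (ii). ∎

*Proof of Theorems 4.2 and 4.3.* In Theorem 4.2, every size $m\ge2K-1$ has $\kappa_m\ge2K$. The difference of two measures with at most $K$ atoms each is a functional of length at most $2K$, and so is every first order functional on $\Theta$. By Theorem 3.6 these sizes are revealing.

In Theorem 4.3, let $\mathcal N$ correspond under $\theta$ to the exceptional set of Theorem 3.7. The measure $\mu_n$ is a positive multiple of $\sum_jw'_j\delta_{\theta_j}$, so the size $n$ is revealing.

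In both cases Lemma 4.4 applies. Choose $\delta\in(0,1]$ no larger than half the distance between any two points of $\Theta$. A set of fewer than $K$ points then has distance at least $\delta$ from $\Theta$. Put $\eta=\|Q_N-Q\|$. Suppose that $\eta<N^{-1/4}$, and that $N$ is so large that $2N^{-1/4}<c\delta$.

The true tuple satisfies $\rho((\theta_j)_j;Q_N)\le\eta$. On the other hand, any tuple $t$ of length at most $K$ with $\rho(t;Q_N)<N^{-1/4}$ has $\rho(t;Q)<c\delta$. By the lemma its distance from $\Theta$ is less than $\delta$, so it has $K$ distinct entries.

It follows that $k=K$ in Definition 4.1, and that the minimizers form a nonempty compact set. Each minimizer satisfies $\rho(t;Q)\le2\eta$, and so lies within $2\eta/c$ of $\Theta$.

Finally, $Q_N$ is an average of $N$ independent unit vectors in a Hilbert space, with mean $Q$. Hence $\mathbb E\eta\le N^{-1/2}$. Changing one constraint changes $\eta$ by at most $2/N$, so the bounded differences inequality gives

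$$\Pr\bigl(\eta>(1+y)/\sqrt N\bigr)\le e^{-y^2/2}.$$

This proves (4) with $C=2/c$. ∎

The order $N^{-1/2}$ cannot be improved in general, since already for $K=1$ our models include the Gaussian location model on $V$.

## 5 Limits of Recovery

We now show that the restrictions in the two theorems apply to all selection rules. If two pooled models generate the same law of constraints but have different sets of distributions, no rule can satisfy (5) for both.

**Theorem 5.1** Let $K\ge2$. Let $\zeta$ be a random proper sign vector with a permutation invariant law, whose size $m$ always satisfies $\kappa_m<2K$. Then there are two pooled models with $K$ sources each that generate the same law of constraints and have disjoint sets of distributions. In both, every mechanism produces sign vectors with the law of $\zeta$.

If $n<2K$, the vector $\zeta$ may be uniform on all proper sign vectors, so that every sector has positive probability. If $n\ge2K$, it may have any sizes from 2 to $2K-2$. Thus both conditions of Theorem 4.2 are sharp.

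*Proof.* For $0\le j\le2K-1$, let $\boldsymbol p^j$ be proportional to $(2^j,1,\dots,1)$. Draw $\zeta$, with support $A$, and independently draw $2K-1$ fair bits. Attach one bit $\beta_a$ to each $a\in A$. By the condition on $\kappa_m$ there are enough bits, and at least one is left over if $A\ne[n]$. Let $J$ be the sum of all the bits.

Given $J=j$, the constraint with coefficients proportional to $\zeta_a2^{\beta_a}$ on $A$ has a permutation invariant law. Take this law as $F^j_{\boldsymbol u}$; it defines a mechanism $F^j$. Now let $\boldsymbol s$ be the constraint whose coefficients on $A$ are proportional to

$$\zeta_1\,2^{\beta_1-J}\quad(a=1),\qquad\qquad \zeta_a\,2^{\beta_a}\quad(a\ne1).$$

Given $J=j$, it has the law $F^j_{\boldsymbol p^j}$.

If $1\in A$, flip $\beta_1$. If $1\notin A$, flip a leftover bit. This operation preserves probabilities, leaves $\boldsymbol s$ unchanged, and reverses the parity of $J$. So $\boldsymbol s$ has the same law given that $J$ is even as given that $J$ is odd. These two conditional laws are the required pooled models. ∎

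**Theorem 5.2** Let $K\ge n!$ and let $\mathcal N\subset \mathit{int}\,\Delta^K\times(\mathit{int}\,\Delta^n)^K$ be any null set. There are two pooled models with $K$ sources each, with parameters outside $\mathcal N$ and all constraints of size $n$, that generate the same law of constraints and have different sets of distributions.

*Proof.* Let $q_1,\dots,q_{n!}$ be a real homogeneous basis of $\mathcal H_n$, orthonormal for the pairing $q(\partial)h(0)$. It spans the polynomials modulo $(\sigma_1,\dots,\sigma_n)$. By the Weierstrass preparation theorem in its module form, for each $t\in V$ and for $y$ near 0 we can write

$$e^{\langle y,t\rangle}=\sum_iq_i(y)\,S_i(y,t),$$

where the $S_i$ are convergent symmetric power series in $y$ with real coefficients. Applying $q_i(\partial_y)$ at $y=0$ gives $S_i(0,t)=q_i(t)$.

For $t_0,\dots,t_{n!}\in V$, let $c_j(y)$ be the signed maximal minors of the $n!\times(n!+1)$ matrix $(S_i(y,t_j))$. They are symmetric in $y$, and

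$$\sum_jc_j(y)\,e^{\langle y,t_j\rangle}=0 . \tag{7}$$

The numbers $\bar c_j:=c_j(0)$ are polynomials in the points, and their sum is 0. They are all nonzero for almost all choices of the points, because the $q_i$ are linearly independent on $V$.

For such points, choose a real radial smooth function $\chi$ on $V$ with $\chi(0)=1$ and sufficiently small compact support. Let $k_j$ be the Schwartz function with Fourier transform $c_j(\mathrm i\omega)\chi(\omega)$. It is real and permutation invariant, with integral $\bar c_j$. By (7), $\sum_jk_j(\cdot-t_j)=0$.

Let $\varphi_\epsilon$ be the probability density on $V$ proportional to $(1+\epsilon\|x\|)^{-n}$. It satisfies

$$|\varphi_\epsilon(x-z)/\varphi_\epsilon(x)-1|\le(1+\epsilon\|z\|)^n-1 .$$

Hence $(k_j*\varphi_\epsilon)/\varphi_\epsilon\to\bar c_j$ uniformly as $\epsilon\to0$. For small $\epsilon$ the functions $f_j:=(k_j*\varphi_\epsilon)/\bar c_j$ are therefore permutation invariant probability densities, and

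$$\sum_j\bar c_j\,f_j(\cdot-t_j)=0 . \tag{8}$$

For $n!<j\le K$ take further points $t_j$, put $\bar c_j=0$, and let $f_j$ be standard Gaussian. Each $f_j$ defines a mechanism: under $\boldsymbol u$, draw $x(\boldsymbol s)$ from $f_j$, and independently draw a uniform proper sign vector of size $n$.

After renumbering, there is an open set of tuples of distinct points $(t_0,\dots,t_K)$ on which $\bar c_0>0>\bar c_1$. Take positive weights $w_1,\dots,w_K$ with sum 1, put $w_0=0$, and define

$$\tilde w:=w-(w_1/\bar c_1)\,\bar c .$$

Then $\tilde w_1=0$ and $\sum_j\tilde w_j=1$. The other entries of $\tilde w$ are positive when $w_1$ is small relative to the remaining weights. By (8), the model with weights $w$ on $t_1,t_2,\dots,t_K$ and the model with weights $\tilde w$ on $t_0,t_2,\dots,t_K$ generate the same law.

The map $(t,w)\mapsto(t,\tilde w)$ is a diffeomorphism between nonempty open sets, with inverse $w=\tilde w-(\tilde w_0/\bar c_0)\bar c$. So for almost every choice both models have parameters outside $\mathcal N$. ∎

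## 6 Conclusion

The invariance assumptions that make measure selection robust for one distribution also separate many. When every source sometimes produces constraints involving all $n$ states, the largest number of distributions that can always be recovered is exactly $\lfloor n/2\rfloor$. The largest number that can be recovered for almost all distributions and proportions lies between $(n-2)!-1$ and $n!-1$.

The exact value of the second threshold remains open. Our constants $C$ and $N_0$ come from a compactness argument and depend on the model, so we have no explicit sample size. We also do not know whether $\mathit{sel}_{pool}$, or another rule with its guarantees, can be computed efficiently on large domains.

## References

[Allman et al., 2009] E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

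[Blomenhofer and Casarotti, 2023] A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv preprint, 2023.

[de Boor and Ron, 1990] C. de Boor and A. Ron. On multivariate polynomial interpolation. *Constructive Approximation*, 6, 1990.

[Bordes et al., 2006] L. Bordes, S. Mottelet, and P. Vandekerkhove. Semiparametric estimation of a two-component mixture model. *Annals of Statistics*, 34, 2006.

[Butucea and Vandekerkhove, 2014] C. Butucea and P. Vandekerkhove. Semiparametric mixtures of symmetric distributions. *Scandinavian Journal of Statistics*, 41, 2014.

[Fulton and Lazarsfeld, 1981] W. Fulton and R. Lazarsfeld. Connectivity and its applications in algebraic geometry. In *Algebraic Geometry*, Lecture Notes in Mathematics 862. Springer, 1981.

[Gretton et al., 2012] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13, 2012.

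[Hall and Zhou, 2003] P. Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 31, 2003.

[Huber, 1967] P. J. Huber. The behavior of maximum likelihood estimates under nonstandard conditions. In *Proceedings of the Fifth Berkeley Symposium*, 1967.

[Hunter et al., 2007] D. R. Hunter, S. Wang, and T. P. Hettmansperger. Inference for mixtures of symmetric distributions. *Annals of Statistics*, 35, 2007.

[Jaeger, 2001] M. Jaeger. Constraints as data: a new perspective on inferring probabilities. In *Proceedings of IJCAI-01*, 2001. Theorem numbers refer to the submitted version.

[Jaeger, 2003] M. Jaeger. A representation theorem and applications to measure selection and noninformative priors. Research Report MPI-I-2003-2-002, Max-Planck-Institut für Informatik, 2003.

[Massarenti and Mella, 2024] A. Massarenti and M. Mella. Bronowski's conjecture and the identifiability of projective varieties. *Duke Mathematical Journal*, 173, 2024.

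[Steinberg, 1964] R. Steinberg. Differential equations invariant under finite reflection groups. *Transactions of the American Mathematical Society*, 112, 1964.

[Vandermeulen and Scott, 2019] R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2019.
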